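# A Wrong Model Suffices: Minimax Bayesian Threshold Estimation with Free Guess and Lapse Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the stimulus at which an unknown continuous, non-decreasing psychometric function reaches a target probability $\mu_*$. Bayesian procedures for this task are commonly thought to need the right parametric shape. We show that a simple one does not. It uses the standard four-parameter sigmoid model and presents the stimulus whose posterior predictive probability equals $\mu_*$. Suppose the prior is heavy tailed and lets both asymptotes of the sigmoid approach $\mu_*$. Then, over functions that are $\alpha$-Hölder at the threshold, the worst-case expected mean regret of the first $T$ stimuli is $(1+o(1))\sqrt{\mu_*(1-\mu_*)\log T/(\alpha T)}$. This is the minimax value, leading constant included, and the procedure knows neither $T$ nor $\alpha$. The same procedure attains the optimal Lai–Robbins cumulative squared regret whenever the function has a positive derivative at the threshold. Free guess and lapse rates are essential. If the asymptotes stay away from $\mu_*$, with a heavy-tailed slope prior, the worst-case expected mean regret is $T^{-\alpha/(2\alpha+1)+o(1)}$ for every $\alpha>1/2$.

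## 1. Introduction

In a psychometric experiment, an observer receives stimuli of varying intensity and reports whether each one was perceived. The probability of perceiving intensity $s$ is $\Psi(s)$, where the psychometric function $\Psi$ is unknown. The experimenter has $T$ trials to find an intensity at which $\Psi$ is close to a target $\mu_*$.

Two families of methods compete for this task. *Model based* methods, such as QUEST (Watson & Pelli, 1983), the Psi method (Kontsevich & Tyler, 1999) and QUEST+ (Watson, 2017), maintain a posterior over a family of sigmoids. Their theory assumes that $\Psi$ belongs to that family. *Model free* methods make no such assumption. Audiffren (2021) introduced one of them, Dichotomous Optimistic Search (DOS), and bounded its regret by $O(\log T\sqrt{\log\log T/T})$ under a local Hölder condition. That work recommends Bayesian methods when the shape is known and model free methods otherwise. Audiffren & Bresciani (2022) studied the choice empirically.

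In this paper we show that one procedure can have the advantages of both families. It keeps the standard model, whose parameters are threshold, slope, guess rate and lapse rate, and it keeps the exact Bayesian update. At each trial it presents the stimulus that the posterior predicts will be perceived with probability $\mu_*$. We call it Predictive Threshold Search (PTS). None of our results assumes that the model is correct. Write $v=\mu_*(1-\mu_*)$.

First, PTS is asymptotically minimax (Theorem 1 and Proposition 1). Take a heavy-tailed prior that leaves the guess and lapse rates free (Assumption 2). Over functions that are $\alpha$-Hölder at the threshold, the stimuli $s_t$ satisfy

$$\sup_\Psi\ \mathbb E\,\frac1T\sum_{t\le T}|\Psi(s_t)-\mu_*|=(1+o(1))\sqrt{\frac{v\log T}{\alpha T}}.$$

No algorithm has a smaller leading term, even if it knows $\alpha$ and $T$ and is judged only on its final answer. Ordinary uniform priors lose at most a constant factor.

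Second, with the same prior, PTS works for every continuous $\Psi$. For each fixed $\varepsilon$, the expected number of trials with regret at least $\varepsilon$ is $O(\log\log T)$ (Theorem 2).

Third, this robustness costs nothing to first order on regular observers. If $\Psi$ has a positive derivative at the threshold, the expected cumulative squared regret is at most $(v+o(1))\log T$, and this constant is optimal (Theorem 3).

Finally, we identify what makes the method work. Experimenters usually fix the guess and lapse rates, or confine them to a narrow range. With such a prior (Assumption 3), the worst-case mean regret of PTS over Lipschitz functions degrades to $T^{-1/3+o(1)}$ (Theorem 4).

To our knowledge, PTS is the first procedure of any kind shown to attain both the adaptive minimax constant and the Lai–Robbins constant.

## 2. The Threshold Estimation Problem

**Notation.** Let $\mathbb I=[0,1]$ and $\mu_*\in(0,1)$. A psychometric function is a continuous non-decreasing $\Psi:\mathbb I\to[0,1]$ with $\Psi(0)<\mu_*<\Psi(1)$. Put $\Delta=\Psi-\mu_*$, and let $s_*$ denote a zero of $\Delta$. At trial $t$ the agent chooses $s_t\in\mathbb I$ and observes a response $Y_t$, which given the past is Bernoulli with mean $\Psi(s_t)$. The simple regret of an estimate $\hat s$ is $|\Delta(\hat s)|$. We study the *mean regret*

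$$\bar{\mathcal R}_T=\frac1T\sum_{t\le T}|\Delta(s_t)|.$$

It controls the simple regret in two ways. A uniformly chosen past stimulus has expected simple regret $\mathbb E\bar{\mathcal R}_T$. By monotonicity, a median of the past stimuli has simple regret at most $2\bar{\mathcal R}_T$.

**Assumption 1** (Smoothness at the threshold). There is an $s_*$ such that $|\Delta(s)|\le\nu|s-s_*|^\alpha$ for all $s\in\mathbb I$, where $\nu,\alpha>0$.

We write $\mathcal P(\nu,\alpha)$ for this class. It is the assumption of Audiffren (2021), with $\rho=2^{-\alpha}$.

**The working model.** Fix a twice continuously differentiable distribution function $F$ with $F'>0$ and $\sup_{z>0}z\,(F(-z)+1-F(z))<\infty$. The Gaussian, logistic and Gumbel sigmoids all qualify. A parameter is a point

$$\omega=(\theta,b,p,q)\in\mathbb I\times(0,\infty)\times(0,\mu_*]\times(0,1-\mu_*].$$

Its curve is $\mu_*+g_\omega$, where

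$$g_\omega(s)=-p+(p+q)\,F\big(b(s-\theta)+z_\omega\big),\qquad z_\omega=F^{-1}\Big(\frac p{p+q}\Big).\tag{1}$$

This is the usual model (Wichmann & Hill, 2001), with threshold $\theta$, width $1/b$, guess rate $\mu_*-p$ and lapse rate $1-\mu_*-q$. The function $g_\omega$ is strictly increasing, takes values in $(-p,q)$, and vanishes at $\theta$. Its derivative there is $\beta_\omega=b(p+q)F'(z_\omega)$.

We consider two kinds of prior $\pi$. Let $\|\omega\|=|\log b|+|\log p|+|\log q|$.

**Assumption 2** (Free prior of index $\kappa\ge0$). There are $c,k>0$ with the following property. On the region $\{b\ge1,\ p\le v/2,\ q\le v/2\}$, the law of $(\theta,\log b,\log p,\log q)$ has density at least $c(1+\|\omega\|)^{-k}e^{-\kappa\|\omega\|}$.

Independent uniform priors on $\theta$, $p$, $q$ and $1/b\in(0,1]$ give $\kappa=1$. We call a free prior *heavy tailed* if $\kappa=0$. An example is a uniform $\theta$ with independent Cauchy laws for $\log b$, $\operatorname{logit}(p/\mu_*)$ and $\operatorname{logit}(q/(1-\mu_*))$.

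**Assumption 3** (Restricted prior). There are $a_0,c,k>0$ such that $p,q\ge a_0$ almost surely, and the law of $(\theta,\log b)$ has density at least $c(1+|\log b|)^{-k}$ on $\{b\le1\}$.

Fixing the guess and lapse rates in the Cauchy example gives a restricted prior.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\mu_*$, $F$ and $\pi$, and on $(\nu,\alpha)$ when Assumption 1 is in force.

## 3. Related Works

**Threshold estimation in psychophysics.** Paninski (2005) and Kujala (2016) analyze information-maximizing Bayesian designs when the model is correct. Under a wrong model, simulations show that Bayesian designs can be biased (García-Pérez & Alcalá-Quintana, 2007; Sloman et al., 2022). Sloman et al. also observe that models allowing more noise suffer less, which agrees in spirit with Theorem 4. On the model free side, DOS was followed by ZOOM (Audiffren, 2023), another optimistic search method.

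**Sequential designs with a wrong model.** The placement rule of PTS is not new. On a finite set of doses, it is the posterior mean form of the continual reassessment method (O'Quigley et al., 1990). Shen & O'Quigley (1996) prove consistency for a one-parameter likelihood version under mild misspecification. Ying & Wu (1997) study maximum likelihood recursions on a continuum. Plug-in rules need care, since iterated least squares can converge to a wrong value even in a correct linear model (Lai & Robbins, 1982).

**Noisy binary search and root finding.** When the smoothness is known, the order $\sqrt{\log T/T}$ follows by discretization from Karp & Kleinberg (2007) or Cheshire et al. (2020). Gretta & Price (2024) obtain the sharp complexity, about $2v\varepsilon^{-2}\log n$ queries for $n$ coins and accuracy $\varepsilon$. Their algorithm runs Bayesian updates on step functions and then screens candidates, and it takes $n$ and $\varepsilon$ as inputs. Our minimax constant is their capacity constant, and Proposition 1 is a strong converse of the same kind as theirs. What is new here is that one untuned parametric posterior attains it for all $\alpha$ and all large $T$.

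Frazier et al. (2019) and Yu et al. (2025) combine bisection with sequential tests. For functions that behave like a power at the root, the adaptive bound of Yu et al. corresponds to regret $O(\sqrt{(\log T)^3/T})$. They also give a separate, efficient variant for positive slopes. The cumulative efficiency criterion of Theorem 3 is due to Lai & Robbins (1979).

**Other related works.** Our starting point is that the stimulus can be chosen so that the normalizing constant of Bayes' rule is known in advance. For step functions, this is the mechanism of probabilistic bisection (Horstein, 1963; Burnashev & Zigangirov, 1974). Shayevitz & Feder (2009) combine it with universal prediction of an unknown noise sequence. It is also close to defensive forecasting (Vovk et al., 2005), where the forecast is chosen rather than the stimulus. Inequality (3) below is the standard regret bound for a Bayesian mixture (see Kakade & Ng, 2004).

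## 4. Contributions

We describe PTS, derive its basic inequality, and then state the regret bounds. Proofs not given in this section are in Appendix A.

### 4.1. PTS

> **Algorithm 1: PTS**
>
> **Parameters:** target $\mu_*$, sigmoid $F$, prior $\pi_0=\pi$.
>
> **For** $t=1,2,\dots$:
> 1. Present the stimulus $s_t$ that solves $\int g_\omega(s_t)\,d\pi_{t-1}(\omega)=0$.
> 2. Observe $Y_t$ and compute the posterior $\pi_t$.
>
> **Output**, whenever stopped: a uniformly chosen past stimulus, or the median stimulus.

The map $s\mapsto\int g_\omega(s)\,d\pi_{t-1}$ is continuous and strictly increasing. It is nonpositive at $0$ and nonnegative at $1$. Hence $s_t$ exists and is unique.

**A conservation law.** Define

$$Z_t=\frac{Y_t-\mu_*}{v},\qquad L_t(\omega)=\prod_{\tau\le t}\big(1+g_\omega(s_\tau)Z_\tau\big).\tag{2}$$

Then $1\le|Z_t|\le1/v$, and the conditional mean of $Z_t$ is $\Delta(s_t)/v$. The factor $1+gZ$ equals $(\mu_*+g)/\mu_*$ if $Y=1$, and $(1-\mu_*-g)/(1-\mu_*)$ if $Y=0$. So $L_t(\omega)$ is the likelihood ratio of $\omega$ against the *flat observer*, who answers 1 with probability $\mu_*$ whatever the stimulus.

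For a set $A$ of positive prior mass, let $\langle\cdot\rangle_A$ be the average under $\pi(\cdot\mid A)$, and let $K(A)=\log(1/\pi(A))$.

**Lemma 1.** *For every sequence of responses, $d\pi_t=L_t\,d\pi$. In particular $\int L_t\,d\pi=1$, and*

$$\langle\log L_t\rangle_A\le K(A).\tag{3}$$

*Proof.* By Bayes' rule, $d\pi_t$ is proportional to $(1+g_\omega(s_t)Z_t)\,d\pi_{t-1}$. By the choice of $s_t$, this measure already has mass one. Induction gives the first claim. Jensen's inequality then gives $\langle\log L_t\rangle_A\le\log\langle L_t\rangle_A\le K(A)$. □

Thus no set of curves with substantial prior mass ever explains the data much better than the flat observer does. To bound the regret, it suffices to find curves that would do so if the stimuli were poor. These curves need not resemble $\Psi$.

**Expected gain of a curve.** Let $\ell(d,g)=\mathbb E\log(1+gZ)$ when $Y$ has mean $\mu_*+d$. Differentiating in $g$ shows that

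$$\ell(d,g)=\int_0^g\frac{d-y}{V(y)}\,dy,\qquad V(y)=(\mu_*+y)(1-\mu_*-y),\qquad|V(y)-v|\le|y|.\tag{4}$$

**Lemma 2.** *If $|g_\omega|\le v/2$ on $\mathbb I$ for all $\omega\in A$, then*

$$\mathbb E\sum_{t\le T}\big\langle\ell(\Delta(s_t),g_\omega(s_t))\big\rangle_A\le K(A).\tag{5}$$

*Moreover, if $|g|\le a\le v/2$, then*

$$\ell(d,g)\ge\frac{(dg)_+}{v+a}-\frac{(dg)_-}{v-a}-\frac{g^2}{2(v-a)}\ge-\frac{|g|(2|d|+|g|)}v,\tag{6}$$

$$\ell(d,g)\ge dg\quad\text{if in addition }dg\ge0\text{ and }|g|\le|d|/4.\tag{7}$$

*Proof.* Take expectations in (3) to get (5); all the logarithms are bounded. Inequality (6) follows from (4) and $v-a\le V\le v+a$. In the case of (7), it gives $\ell\ge dg/(2v)-g^2/v\ge dg/(4v)\ge dg$. □

### 4.2. Minimax regret

**Theorem 1** (Upper bound). *Let $\pi$ be a free prior of index $\kappa$, and fix $\nu,\alpha>0$. Put*

$$a_T=\sqrt{(1+\kappa+2\alpha\kappa)\,\frac{v\log T}{\alpha T}}.$$

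*Then PTS satisfies $\mathbb E\bar{\mathcal R}_T\le(1+o(1))\,a_T$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\bar{\mathcal R}_T\le(1+o(1))\,a_T+C\sqrt{\log(1/\delta)/T}.$$

*The $o(1)$ terms are uniform in $\Psi\in\mathcal P(\nu,\alpha)$ and $\delta$.*

*Proof.* We apply Lemma 2 to steep curves of very small amplitude. Fix $\eta\in(0,1/4)$, write $a=a_T$, and let $T$ be large. Put $r=(\nu\sqrt T)^{-1/\alpha}$ and $J=[s_*-r,s_*+r]\cap\mathbb I$. The interval $J$ has length at least $r$, and $|\Delta|\le T^{-1/2}$ on it. Let $A$ be the set of parameters with

$$\theta\text{ in the middle third of }J,\qquad p,q\in[(1-\eta)a,\,a],\qquad b\in[B/r,\,2B/r].$$

On $A$ we have $p/(p+q)\in[1/3,2/3]$, so $z_\omega$ is bounded. For $s\notin J$ we have $b|s-\theta|\ge B/3$. By (1), we can choose $B$, depending only on $\eta$ and $F$, so that $|g_\omega(s)|\ge(1-2\eta)a$ outside $J$. Also $\Delta(s)g_\omega(s)\ge0$ outside $J$.

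Applying (6) inside and outside $J$ gives, for all $s\in\mathbb I$ and $\omega\in A$,

$$\ell(\Delta(s),g_\omega(s))\ge\frac{(1-2\eta)a}{v+a}|\Delta(s)|-\frac{a^2}{2(v-a)}-\frac{3a}{v\sqrt T}.\tag{8}$$

In the coordinates of Assumption 2, the volume of $A$ is at least $r$ times a positive constant depending on $\eta$. On $A$ we have $\|\omega\|\le(1+\frac1{2\alpha})\log T+O(1)$. Therefore

$$K(A)\le\frac{1+\kappa+2\alpha\kappa}{2\alpha}\log T+O(\log\log T)=(1+o(1))\frac{Ta^2}{2v}.$$

Combining this with (5) and (8),

$$\mathbb E\bar{\mathcal R}_T\le\frac{v+a}{1-2\eta}\Big(\frac{K(A)}{aT}+\frac a{2(v-a)}+\frac3{v\sqrt T}\Big)\le\frac{1+o(1)}{1-2\eta}\,a.$$

Since $\eta$ is arbitrary, the first claim follows.

For the second claim, the increments of $\langle\log L_t\rangle_A$ are bounded by $2a/v$. By (3) and Azuma's inequality, the sum of their conditional means is at most $K(A)+Ca\sqrt{T\log(1/\delta)}$ with probability at least $1-\delta$. We conclude with (8) as before. □

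**Proposition 1** (Lower bound). *Fix $\nu,\alpha>0$. With the infimum taken over all algorithms that use $T$ trials,*

$$\inf_{\hat s}\ \sup_{\Psi\in\mathcal P(\nu,\alpha)}\mathbb E|\Delta(\hat s)|\ge(1-o(1))\sqrt{\frac{v\log T}{\alpha T}}.$$

So PTS with one heavy-tailed prior, returning a uniformly chosen past stimulus, attains the minimax constant on every class $\mathcal P(\nu,\alpha)$. Its bound improves on that of DOS by a factor of order $\sqrt{\log T\log\log T}$.

**Remark 1** (Unstable observers). The proof of Theorem 1 uses only the sign of $\Delta$ outside $J$ and its size inside $J$. The bounds on $\bar{\mathcal R}_T$ therefore still hold if the psychometric function changes at each trial, as a function of the whole past, provided it stays in $\mathcal P(\nu,\alpha)$ with the same $s_*$.

### 4.3. Arbitrary observers and regular observers

The stimulus $s_t$ is also the running estimate of the threshold. The next result shows that it is rarely poor, without Assumption 1. Let $N_T(\varepsilon)=\#\{t\le T:|\Delta(s_t)|\ge\varepsilon\}$.

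**Theorem 2** (Number of poor trials). *Let $\pi$ be a free prior of index $\kappa$, let $\Psi$ be any psychometric function, and let $\varepsilon\in(0,1)$. Choose $w\in(0,1]$ such that $|s-s'|\le w$ implies $|\Psi(s)-\Psi(s')|\le\varepsilon/2$. Then for every $T\ge1$, PTS satisfies*

$$\mathbb EN_T(\varepsilon)\le\frac C{\varepsilon^2}\Big(\log\frac1w+\log D+\kappa D\Big),\qquad D=\log\frac{16T}{\varepsilon w}.$$

The proof uses curves that are almost flat on one side of their threshold. Such a curve gains likelihood on each poor trial on the other side, and loses almost nothing elsewhere.

**Theorem 3** (Efficiency). *Let $\pi$ be a heavy-tailed free prior. If $\Psi$ is differentiable at $s_*$ with $\Psi'(s_*)>0$, then PTS satisfies*

$$\limsup_{T\to\infty}\ \frac1{\log T}\,\mathbb E\sum_{t\le T}\Delta(s_t)^2\le v.$$

In logarithmic average, the running estimate thus meets the Cramér–Rao bound $v/t$.

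The constant $v$ cannot be lowered uniformly, even in a known one-parameter model. Take $\Psi_h(s)=\mu_*+h+\eta(s-\frac12)$ with $0<\eta<v/2$ and $|h|\le\eta/4$. Each trial carries Fisher information at most $1/(v-\eta)$ about $h$, and $\Delta(s_t)$ is the error of the estimator $-\eta(s_t-\frac12)$ of $h$. Under a fixed smooth prior on $h$, the van Trees inequality (Gill & Levit, 1995) bounds its mean square below by $(t/(v-\eta)+C_\eta)^{-1}$. Summing over $t$ gives $(v-\eta-o(1))\log T$ for any algorithm.

### 4.4. The role of the guess and lapse rates

The curves used in Theorem 1 describe an observer who almost always guesses. A restricted prior excludes them, and the loss is polynomial.

**Theorem 4** (Restricted priors). *Let $\pi$ satisfy Assumption 3. For all $\nu,\alpha>0$ and all large $T$, PTS satisfies*

$$\sup_{\Psi\in\mathcal P(\nu,\alpha)}\mathbb E\bar{\mathcal R}_T\le C\Big(\frac{\log T}T\Big)^{\alpha/(2\alpha+1)}.$$

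*If $\alpha>1/2$, the exponent is exact:*

$$\sup_{\Psi\in\mathcal P(\nu,\alpha)}\mathbb E\bar{\mathcal R}_T=T^{-\alpha/(2\alpha+1)+o(1)}.$$

For $\alpha=1$ this is the cube-root rate familiar from isotonic regression on a fixed grid. The classes grow as $\alpha$ decreases, so for $\alpha\le1/2$ the supremum is still at least $T^{-1/4-o(1)}$.

The hard observer has $|\Delta|=\varepsilon$ outside a narrow window around $s_*$. A restricted model can explain her early responses only by a small slope. The posterior then moves the stimulus in steps too large for it to stay in the window.

## 5. Discussion

For threshold estimation, a Bayesian model need not contain the truth. Under the placement rule of PTS, it is enough for the prior to give sufficient mass to steep curves of small amplitude, and the standard model already contains them. This suggests leaving the guess and lapse rates free during stimulus placement, even when the task determines the guess rate.

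Our results have limits. They do not cover the entropy-minimizing rule of the Psi method and QUEST+. They control the mean regret, the median stimulus and the number of poor trials, but not the last stimulus at one prescribed time. The lower bound of Theorem 4 concerns the stimuli themselves, and not every estimator that could be computed from them. Finally, we assume exact posterior computation and the sharp constants are asymptotic. Performance at a few hundred trials remains to be tested.

## A. Technical Proofs

We abbreviate $d=\Delta(s)$, $g=g_\omega(s)$ and $\ell=\ell(d,g)$. We write $\mathbb P_0$ for the law of the experiment under the flat observer, and $\mathrm{kl}$ for the Bernoulli relative entropy. Recall that $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

Both lower bounds use the *plateau observer* with centre $x\in(0,1)$ and small height $\varepsilon$:

$$\Psi^x(s)=\mu_*+\operatorname{sign}(s-x)\min\{\varepsilon,\ \nu|s-x|^\alpha\}.$$

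It belongs to $\mathcal P(\nu,\alpha)$. Its regret equals $\varepsilon$ outside the window $W(x)=(x-w,x+w)$, where $w=(\varepsilon/\nu)^{1/\alpha}$.

### Proof of Proposition 1

Fix $\gamma\in(0,1)$ and let $\varepsilon=\gamma\sqrt{v\log T/(\alpha T)}$. Take the centres $x_j=(2j-1)w$ for $1\le j\le m$, where $m=\lfloor1/(2w)\rfloor=T^{1/(2\alpha)-o(1)}$. Their windows are disjoint.

Let $\mathbb P_j$ be the law under $\Psi^{x_j}$, and let $\Delta_j=\Psi^{x_j}-\mu_*$. For any algorithm,

$$\log\frac{d\mathbb P_j}{d\mathbb P_0}=\sum_{t\le T}\log\big(1+\Delta_j(s_t)Z_t\big).$$

Each term is bounded by $2\varepsilon/v$. By (4), its conditional mean under $\mathbb P_j$ is at most $\varepsilon^2/(2(v-\varepsilon))$. So the sum is at most $(\gamma^2+o(1))\log T/(2\alpha)$ plus a martingale of variance $O(\log T)$.

By Chebyshev's inequality, the likelihood ratio exceeds $T^{\gamma/(2\alpha)}$ with $\mathbb P_j$-probability $o(1)$, uniformly in $j$ and in the algorithm. Hence

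$$\frac1m\sum_j\mathbb P_j\big(\hat s\in W(x_j)\big)\le\frac{T^{\gamma/(2\alpha)}}m\sum_j\mathbb P_0\big(\hat s\in W(x_j)\big)+o(1)=o(1).$$

For some $j$, the expected regret is therefore at least $(1-o(1))\varepsilon$. Let $\gamma\to1$. □

### Proof of Theorem 2

We count the trials with $\Delta(s_t)\ge\varepsilon$; the other side is symmetric. We may assume that $\Delta$ reaches $\varepsilon$. Let $x$ be the first point where it does, so that we are counting the trials with $s_t\ge x$. Since $\Delta(0)<0$, we have $x>w$. Also $\Delta\ge\varepsilon/2$ on $[x-w,1]$.

Put $a=v\varepsilon/2\le\varepsilon/8$. For a constant $B\ge1$, let $A$ be given by

$$\theta\in[x-w,\,x-\tfrac w2],\qquad q\in[\tfrac a2,\,a],\qquad p\in[\tfrac a{2T},\,\tfrac aT],\qquad b\in[\tfrac{BT}w,\,\tfrac{2BT}w].$$

On $A$ we have $p/(p+q)\ge1/(3T)$, so the tail condition on $F$ gives $z_\omega\ge-CT$. For $s\ge x$ we have $b(s-\theta)\ge BT/2$. Since $p+q\le3q$, a large enough $B$ ensures that $g_\omega(s)\ge q/2\ge a/4$ for all $s\ge x$.

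There are three cases.

- If $s\ge x$, then (7) gives $\ell\ge a\varepsilon/4=v\varepsilon^2/8$.
- If $\theta\le s<x$, then $0\le g\le d/4$, and (7) gives $\ell\ge0$.
- If $s<\theta$, then $|g|\le a/T$, and (6) gives $\ell\ge-2/T$.

By (5), the expected number of trials with $s_t\ge x$ is at most $8(K(A)+2)/(v\varepsilon^2)$. The set $A$ has volume $(w/2)(\log2)^3$, and $\|\omega\|\le CD$ on it. Assumption 2 and $\log D\ge1$ give $K(A)+2\le C(\log(1/w)+\log D+\kappa D)$. □

### Proof of Theorem 3

Let $\beta=\Psi'(s_*)$ and fix a small $\eta\in(0,v/2)$. In this proof, $O(\cdot)$ may depend on $\Psi$ and $\eta$.

Choose $p=q<v/2$ so small that the value of $b$ with $\beta_\omega=\beta$ exceeds 1. By continuity of $F'$ and differentiability of $\Psi$, there exist a compact neighbourhood $U$ of this $(b,p,q)$ inside the region of Assumption 2, and an $r>0$ with $[s_*-r,s_*+r]\subset\mathbb I$, such that:

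- $|g_\omega(s)-\beta(s-\theta)|\le\eta\beta|s-\theta|$ whenever $(b,p,q)\in U$ and $|s-\theta|\le2r$;
- $|\Delta(s)-\beta(s-s_*)|\le\eta\beta|s-s_*|$ and $|\Delta(s)|\le\eta$ whenever $|s-s_*|\le r$.

For $T\ge r^{-2}$, let $A=\{|\theta-s_*|\le T^{-1/2}\}\times U$. Then $K(A)\le\frac12\log T+O(1)$.

Suppose first that $|s-s_*|\le r$. For $\omega\in A$,

$$|g-d|\le2\eta\beta|s-s_*|+2\beta T^{-1/2}\le4\eta|d|+2\beta T^{-1/2}.$$

We have $\ell(d,g)=\ell(d,d)-\mathrm{kl}(\mu_*+d,\mu_*+g)$. By (4), $\ell(d,d)\ge d^2/(2(v+\eta))$. The relative entropy is at most $(g-d)^2/V(g)\le2(g-d)^2/v$. Therefore

$$\ell\ge c_\eta d^2-\frac{16\beta^2}{vT},\qquad c_\eta=\frac1{2(v+\eta)}-\frac{64\eta^2}v.$$

Suppose next that $|s-s_*|>r$. Then $|d|\ge\beta r/2$ by monotonicity. By Theorem 2 with $\kappa=0$, the expected number of such trials is $O(\log\log T)$. On each of them $d^2\le1$, and $\ell\ge-2$ by (6).

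Now (5) gives

$$c_\eta\,\mathbb E\sum_{t\le T}\Delta(s_t)^2\le\tfrac12\log T+O(\log\log T).$$

Since $c_\eta\to1/(2v)$ as $\eta\to0$, the theorem follows. □

### Proof of Theorem 4

Under Assumption 3, $(p,q)$ lies in a compact set on which $z_\omega$ is bounded. So (1) gives

$$c\min\{1,\,b|s-\theta|\}\le|g_\omega(s)|\le Cb|s-\theta|,\qquad cb\le\beta_\omega\le Cb.\tag{9}$$

If $b\le1$, then $g_\omega$ is also $Cb$-Lipschitz on $\mathbb I$, and

$$e_\omega(s):=g_\omega(s)-\beta_\omega(s-\theta)\quad\text{satisfies}\quad|e_\omega(s)|\le Cb^2(s-\theta)^2.\tag{10}$$

Throughout the proof, $T$ is large.

**Upper bound.** Let $\varepsilon=(\log T/T)^{\alpha/(2\alpha+1)}$. The interval $J=\{|\Delta|\le\varepsilon\}$ has length $|J|\ge(\varepsilon/\nu)^{1/\alpha}$. Let $A$ be the set where $\theta$ is in the middle third of $J$ and $b\in[\gamma\varepsilon/2,\gamma\varepsilon]$. The constant $\gamma$ is chosen so small that $|g_\omega|\le\varepsilon/4$ on $A$. Then $K(A)\le C\log T$.

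Outside $J$, (7) and (9) give $\ell\ge c\varepsilon|J||d|$. Inside $J$, (6) and (9) give $\ell\ge-C\varepsilon^2|J|$. Thus $\ell\ge c\varepsilon|J|(|d|-C\varepsilon)$ everywhere. By (5),

$$\mathbb E\bar{\mathcal R}_T\le C\varepsilon+\frac{C\log T}{\varepsilon|J|T}\le C\varepsilon.$$

**Lower bound.** Let $\alpha>1/2$, and let $\eta>0$ be so small that $\frac\alpha{2\alpha+1}+\eta\in(\frac14,\frac12)$. Put $\varepsilon=T^{-\alpha/(2\alpha+1)-\eta}$ and $w=(\varepsilon/\nu)^{1/\alpha}$. Then

$$T\varepsilon^4,\qquad\frac1{T\varepsilon^2},\qquad T\varepsilon^2w,\qquad\varepsilon w\sqrt T\tag{11}$$

all tend to zero polynomially in $T$. We will find a plateau observer with $\mathbb E\bar{\mathcal R}_T\ge\varepsilon/9$. Since $\eta$ is arbitrarily small, this suffices. We write $X\lesssim Y$, or $Y\gtrsim X$, for $X\le C(\log T)^CY$.

*Step 1: choice of the observer.* Let $n_0=\lfloor v/(8\varepsilon^2)\rfloor$, so that $n_0=o(T)$. Every stimulus is at distance at least $1/4$ from one of the points $1/4$ and $3/4$. So there is an $s_*\in\{1/4,3/4\}$ for which the event

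$$\mathcal E=\{|s_t-s_*|\ge1/4\text{ for at least }n_0/2\text{ of the trials }t\le n_0\}$$

has $\mathbb P_0(\mathcal E)\ge1/2$. We take the observer $\Psi^{s_*}$, with law $\mathbb P$ and window $W=W(s_*)$.

On the first $n_0$ trials, the relative entropy of $\mathbb P$ with respect to $\mathbb P_0$ is at most $n_0\varepsilon^2/v\le1/8$. Pinsker's inequality gives $\mathbb P(\mathcal E)\ge1/4$.

*Step 2: regular times.* Choose $c_1>0$ such that $\log(1+y)\le y-c_1y^2$ on $(-1,1/v]$. Since $|Z_t|\ge1$,

$$\log(1+gZ_t)\le gZ_t-c_1g^2\qquad\text{for }-\mu_*<g<1-\mu_*.\tag{12}$$

Let $b_0\le1$ be a small constant, fixed in the proof of Lemma 3 below. Split $\{b>b_0\}$ into three cells, according to whether $\theta<s_*-\frac18$, $|\theta-s_*|\le\frac18$ or $\theta>s_*+\frac18$. Discard cells of zero prior mass. For a cell $A$, let $g^A_t$ be the mean of $g_\omega(s_t)$ under $\pi_{t-1}(\cdot\mid A)$.

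Put $\xi_t=Z_t-\Delta(s_t)/v$. By Hoeffding's lemma, $\exp\sum_{\tau\le t}(\lambda_\tau\xi_\tau-\lambda_\tau^2/(8v^2))$ is a supermartingale for any predictable sequence $(\lambda_\tau)$. Let $X_t(\omega)$ be this supermartingale for $\lambda_\tau=e_\omega(s_\tau)$. By Ville's maximal inequality, with probability at least $1-5/T$ the following hold for all $t\le T$:

- **(a)** $\sum_{\tau\le t}(s_\tau-s_*)\xi_\tau\ge-C\sqrt{T\log T}$;
- **(b)** $\int_{\{b\le1\}}X_t\,d\pi\le T$;
- **(c)** $\sum_{\tau\le t}g^A_\tau\xi_\tau\le\frac{c_1}4\sum_{\tau\le t}(g^A_\tau)^2+C\log T$ for each cell $A$.

Let $\sigma_1$ be the first time at which one of these fails. On $\mathcal E$, let $\sigma_0$ be the first time by which at least $T/2$ stimuli have fallen in $W$. Off $\mathcal E$, set $\sigma_0=\infty$. Both are stopping times, because $n_0\le T/2$.

Call $t$ *regular* if $\sigma_0\le t<\min(\sigma_1,T)$. Define

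$$U_t(\theta)=\sum_{\tau\le t}(s_\tau-\theta)^2,\qquad H_t(\theta)=\sum_{\tau\le t}(s_\tau-\theta)Z_\tau.$$

At a regular time, each of the three ranges of $\theta$ above is at distance at least $1/10$ from at least $n_0/2$ past stimuli. For the middle range, these are the stimuli counted in $\mathcal E$. For the outer ranges, they are the stimuli in $W$. In particular,

$$cn_0\le U_t(\theta)\le T\qquad\text{for all }\theta\in\mathbb I.\tag{13}$$

*Step 3: the posterior at a regular time.*

**Lemma 3.** *Let $t$ be regular.*

*(A) Outside a set of $\pi_t$-mass at most $T^{-9}$, we have $b\le1$ and $b^2U_t(\theta)\le C\log T$.*

*(B) $\int g_\omega(s_*)^2\,d\pi_t\gtrsim1/T$.*

*Proof.* We first exclude steep curves. For a cell $A$, Lemma 1 gives $\pi_t(A)=\pi(A)\prod_{\tau\le t}(1+g_\tau^AZ_\tau)$. Use (12), (c), and the bound $\varepsilon|g|/v\le c_1g^2/4+C\varepsilon^2$ to obtain

$$\log\pi_t(A)\le-\frac{c_1}2\sum_{\tau\le t}(g^A_\tau)^2+CT\varepsilon^2+C\log T.$$

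At each of the $n_0/2$ distant stimuli, all curves in $A$ have the same sign. By (9), they also have magnitude at least $cb_0$ there. So $\sum(g_\tau^A)^2\ge cb_0^2n_0$. By (11), $T\varepsilon^2=o(n_0)$. Hence $\pi_t(A)\le T^{-10}$.

We next bound $H_t$. When $b$ is below a suitable constant, (9), (10) and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ give

$$\log L_t(\omega)\ge\beta_\omega H_t(\theta)-Cb^2U_t(\theta).\tag{14}$$

Fix $\theta_0\in\mathbb I$ with $H_t(\theta_0)\ge0$, and let $\lambda=\sqrt{\log T/U_t(\theta_0)}$. By (13), $T^{-1/2}\le\lambda=o(1)$. Inequality (3) holds on every path and for all sets at once. We may therefore apply it to

$$A=\{|\theta-\theta_0|\le1/T,\ \lambda/2\le b\le\lambda\},$$

for which $K(A)\le C\log T$. Both $H_t$ and $U_t$ are $CT$-Lipschitz. So (3) and (14) give $c\lambda H_t(\theta_0)\le C\lambda^2U_t(\theta_0)+C\log T$. It follows that

$$H_t(\theta)\le C\sqrt{U_t(\theta)\log T}\qquad\text{for all }\theta\in\mathbb I.\tag{15}$$

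Now let $b\le b_0$ and put $Q=b^2U_t(\theta)$. By (12),

$$\log L_t(\omega)\le\beta_\omega H_t(\theta)+\log X_t(\omega)+\sum_{\tau\le t}\Big(\frac{e_\omega(s_\tau)^2}{8v^2}+\frac{\varepsilon|e_\omega(s_\tau)|}v-c_1g_\omega(s_\tau)^2\Big).$$

By (9), (10) and (15), the right side is at most

$$\log X_t(\omega)+C\sqrt{Q\log T}-(c-Cb_0^2-C\varepsilon)\,Q,$$

with constants that do not depend on $b_0$. Fix $b_0$ so small that $Cb_0^2\le c/2$. Then $L_t\le X_t\,T^Ce^{-cQ}$, with new constants. By (b), the set $\{b\le b_0,\ Q>C'\log T\}$ has posterior mass at most $T^{-10}$ when $C'$ is large enough. Together with the bound on the three cells, this proves (A).

For (B), note that $(s-s_*)\Delta(s)\ge0$ for all $s$. So (a) gives $H_t(s_*)\ge-C\sqrt{T\log T}$. The function $H_t$ is affine, and by (13) and (15) it is at most $C\sqrt{T\log T}$ at $0$ and at $1$. Since $s_*\in\{1/4,3/4\}$, it follows that $H_t\ge-C\sqrt{T\log T}$ on all of $\mathbb I$.

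Let $\lambda=(T\log T)^{-1/2}$, and consider the set $\{\lambda/2\le b\le\lambda,\ |\theta-s_*|\ge1/4\}$. Its prior mass is $\gtrsim1$. On it, $L_t\ge c$ by (14), and $g_\omega(s_*)^2\gtrsim1/T$ by (9). Since $d\pi_t=L_t\,d\pi$, claim (B) follows. □

*Step 4: the prediction at the true threshold.* Define

$$M_t=\int g_\omega(s_*)\,d\pi_t,\qquad\Gamma_t=\int g_\omega(s_*)\,g_\omega(s_{t+1})\,d\pi_t.$$

By Lemma 1, $M_{t+1}=M_t+\Gamma_tZ_{t+1}$.

Let $\phi_t=(1,s_t)^\top$, $G_t=2I_2+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top$ and $h_t=\phi_{t+1}^\top G_t^{-1}\phi_{t+1}$. Then $h_t\le1$, and

$$\sum_{t<T}h_t\le2\sum_{t<T}\log(1+h_t)=2\log\frac{\det G_T}{\det G_0}\le C\log T.$$

Let $t$ be regular. Every $\omega$ outside the exceptional set of Lemma 3(A) satisfies

$$b\lesssim\varepsilon,\qquad|g_\omega(s_*)|\lesssim T^{-1/2},\qquad g_\omega(s_{t+1})^2\lesssim h_t.\tag{16}$$

The first bound follows from (13). For the second, at least $T/2$ past stimuli lie in $W$, so one of them has $b|s_\tau-\theta|\lesssim T^{-1/2}$; moreover $bw\lesssim T^{-1/2}$ by (11). For the third, the vector $y=(-b\theta,b)^\top$ satisfies $y^\top G_ty\le4+b^2U_t(\theta)\lesssim1$, and $(y^\top\phi_{t+1})^2\le(y^\top G_ty)\,h_t$.

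It follows that $|\Gamma_t|\lesssim\sqrt{h_t/T}+T^{-9}$. Using the Cauchy–Schwarz inequality for the sum, we get

$$|M_t|,\ |M_{t+1}|\lesssim T^{-1/2}\quad\text{for regular }t,\qquad\sum_{t\text{ regular}}|\Gamma_t|\lesssim1.\tag{17}$$

Suppose in addition that $s_{t+1}\in W$. Outside the exceptional set, $|g_\omega(s_*)-g_\omega(s_{t+1})|\lesssim\varepsilon w$. Since $\int g_\omega(s_{t+1})\,d\pi_t=0$, we obtain

$$|M_t|\lesssim\varepsilon w+T^{-9},\qquad\Big|\Gamma_t-\int g_\omega(s_*)^2\,d\pi_t\Big|\lesssim\frac{\varepsilon w}{\sqrt T}+T^{-9}.$$

By (11), the last error is polynomially smaller than $1/T$. So Lemma 3(B) and (16) give $1/T\lesssim\Gamma_t\lesssim1/T$. Hence there is a deterministic $\zeta>0$ with $\zeta\lesssim\varepsilon w+1/T$ such that

$$t\text{ regular and }s_{t+1}\in W\quad\Longrightarrow\quad|M_t|,\ |M_{t+1}|\le\zeta\ \text{ and }\ \Gamma_t\gtrsim1/T.\tag{18}$$

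*Step 5: counting visits to the window.* Let $\chi(x)=\sqrt{x^2+\zeta^2}$. This function is convex, $|\chi'|\le1$, and $\chi''\ge1/(3\zeta)$ on $[-\zeta,\zeta]$. By (18) and $|Z_{t+1}|\ge1$, every regular $t$ satisfies

$$\chi(M_{t+1})-\chi(M_t)\ge\chi'(M_t)\,\Gamma_tZ_{t+1}+\frac{\Gamma_t^2}{6\zeta}\,\mathbf 1\{s_{t+1}\in W\}.$$

Sum this over the regular times. They form an interval, so the left side telescopes, and by (17) the total is $\lesssim T^{-1/2}\le\varepsilon$.

Whether $t$ is regular is known at time $t$. The conditional mean of the first term on the right is at least $-\varepsilon|\Gamma_t|/v$. Let $n$ be the number of regular $t$ with $s_{t+1}\in W$. Taking expectations and using (17) and (18),

$$\mathbb En\lesssim\zeta T^2\varepsilon\lesssim T\,(T\varepsilon^2w+\varepsilon).$$

The last factor tends to zero polynomially by (11), so $\mathbb En=o(T)$.

On $\mathcal E\cap\{\sigma_1>T\}$, at most $T/2+1+n$ of the first $T$ stimuli lie in $W$. The expected number of stimuli outside $W$ is therefore at least

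$$\Big(\frac14-\frac5T\Big)\Big(\frac T2-1\Big)-\mathbb En\ \ge\ \frac T9.$$

Each of them has regret $\varepsilon$. Hence $\mathbb E\bar{\mathcal R}_T\ge\varepsilon/9$. □
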